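# Hierarchical heterogeneity analysis at unbounded depth: sample size, minimax rate, and testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In hierarchical heterogeneity analysis, one block of features defines subgroups with different regression coefficients, and a block of higher resolution splits them further. We determine how far such refinement can be continued. We study linear regression with one response per subject, Gaussian errors, latent membership independent of the features, and sub-Gaussian features with a nondegenerate Gaussian component. Each subgroup splits into at most $b$ separated parts. For $L$ levels, we find the minimax sample size up to a factor $C^L$ times the block dimension, assuming a known feature distribution, a bound on the total signal, and splitting proportions bounded below. For infinitely many levels, with blocks of bounded dimension and effects of size $r^l$ at level $l$, the minimax Wasserstein risk has exact order

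$$(\log n)^{-1/4}\exp\Big\{-\sqrt{\log(1/r)\log n/(b-1)}\Big\}.$$

In this setting, the nonparametric maximum likelihood estimator attains the rate without using the hierarchy, and a likelihood ratio test of the hierarchy attains it as the minimax separation rate. For $r<1/b$, a tree of the same shape with all splits in one block admits at best a logarithmic rate.

**KEYWORDS**
hierarchy, minimax rate, mixture of regressions, nonparametric maximum likelihood, supervised heterogeneity analysis

## 1 | INTRODUCTION

Disease subtypes tend to be subdivided as measurement improves. In supervised heterogeneity analysis, subtypes are subgroups with different regression models, usually sought by finite mixtures (Khalili and Chen, 2007) or penalized fusion (Ma and Huang, 2017). Ren et al. (2021) gave subdivision a precise form using two types of histopathological imaging features. The coefficients of the first type define subgroups. Those of the second type define sub-subgroups, which keep the first-type coefficients of their parent.

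Their construction has two levels, but it can be repeated whenever features are ordered by resolution. Three questions then arise. How many levels can $n$ subjects resolve? What is gained when subgroups share coefficients with their parents? And, as Ren et al. ask in their discussion, can the hierarchical structure be tested?

Existing mixture theory suggests that very few levels are within reach. For univariate mixtures with a fixed number $K$ of components, the minimax rate is $n^{-1/(4K-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). Without a bound on $K$, Gaussian deconvolution rates are logarithmic (Dedecker and Michel, 2013). A hierarchy with $L$ levels can have $K=b^L$ components, so these rates point to a depth of order $\log\log n$.

Other results address different regimes. Algorithms for recovering many regression slopes require the noise to be small relative to their separation (Chen et al., 2020; Diakonikolas and Kane, 2020). Cao et al. (2027) learn the distribution of the data in polynomial time at every noise level, but very different noisy mixtures can have nearly the same distribution. Balanov et al. (2026) treat a fixed model with one vanishing signal parameter. Zhang and Volgushev (2026) show that the nonparametric maximum likelihood estimator (NPMLE) adapts to finitely supported mixing distributions. To our knowledge, no sharp result covers a regression hierarchy of growing or infinite depth.

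This study answers the three questions for hierarchies with bounded branching and separated siblings, under the model and design condition of Section 2. First, we give a product formula for the sample size needed to recover $L$ levels. It is sharp up to $C^L$ times the block dimension when the feature distribution is known, the total signal is controlled, and splitting proportions are bounded below. Second, for infinitely many blocks of bounded dimension with geometrically decreasing effects, we find the minimax rate up to constants. It is slower than every power of $n$ and faster than every power of $\log n$, although the mixing distribution may have no atoms. Third, in that setting the hierarchy need not be imposed. The unrestricted NPMLE attains the rate, and the hierarchy can be tested against arbitrary mixing distributions at the same rate. Finally, we trace the gain to coefficient sharing. The resolvable depth has order $\sqrt{\log n}$ with sharing, and it can be as small as order $\log\log n$ for the same tree without it.

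## 2 | METHODS

Let the features form ordered blocks $z=(z_l)_{l\le M}$, where $z_l\in\mathbb R^{p_l}$ and $M\le\infty$. We observe $n$ independent copies of $(y,z)$ from

$$y=\sum_{l\le M}\delta_l\,z_l^\top\theta_l+\epsilon,\qquad \theta=(\theta_l)_{l\le M}\sim\mu,\qquad \epsilon\sim N(0,\sigma^2).\tag{2.1}$$

Here $\theta$, $z$ and $\epsilon$ are independent, and $\sigma>0$. Each $\theta_l$ lies in the Euclidean unit ball $B_l$, and $\Theta=\prod_lB_l$. The known effect sizes satisfy $\delta_1\ge\delta_2\ge\cdots>0$ and $\sum_l\delta_l^2<\infty$. Write $P_{\mu,\sigma}$ for the law of $(y,z)$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

A *node* of depth $l$ is a point $v$ in the support of $(\theta_1,\dots,\theta_l)$. It represents a subgroup with mass $\mu(v)$. Its *coefficient* $a_v$ is its last block. Its children are the nodes of depth $l+1$ that extend it, and the root has depth zero. Fix an integer $b\ge2$ and numbers $0<\eta\le1/(2b)$ and $0<\omega\le4^{-b}$.

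**Definition.** The class $\mathcal T_L(b,\eta)$, $L\le\infty$, contains the laws for which every node of depth less than $L$ has at most $b$ children, with coefficients at mutual distance at least $\eta$. In the subclass $\mathcal T_L(b,\eta,\omega)$, each of these children carries at least a fraction $\omega$ of its parent's mass.

Blocks beyond $L$ are unrestricted. The structure of Ren et al. (2021) is the case $M=L=2$, with two differences. We treat memberships as random and estimate the tree, since one noisy response does not determine a subject's membership. We also allow children of different parents to have equal coefficients, so crossing partitions are represented by their common refinement.

We use two conditions, with a constant $A\ge1$.

**Condition 1.** For every finitely supported $u$, $\mathrm E\exp(u^\top z)\le\exp(A\|u\|^2/2)$. Moreover, $z=z^0+g$, where $g$ is independent of $z^0$ and has independent centered normal coordinates with a common variance of at least $1/A$.

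**Condition 2.** $\sum_{l\le M}\delta_l^2\le A(\sigma^2+L\delta_L^2)$.

Condition 1 allows dependent blocks and includes every centered Gaussian design with covariance spectrum in $[1/A,A]$. Condition 2 holds if the total signal-to-noise ratio is bounded, or if $M=L$ and the effects have comparable sizes. Constants $c,C>0$ depend only on $A,b,\eta,\omega$ unless stated otherwise, and may change between occurrences. Put $p=\max_{l\le L}p_l$.

### 2.1 | Estimation

An *affine form* in block $l$ is a map $t\mapsto u^\top(t-a)$ with $u,a\in B_l$. A *product* is a function of $\theta$ obtained by multiplying $k_l\le2b$ affine forms from each block $l\le L$. For a homogeneous product $f(\theta)=\prod_{j=1}^mu_j^\top\theta_{l_j}$, define

$$T_f(y,z)=\frac{y^m\,\mathrm E\{S_f(g)\mid z\}}{m!\,\prod_j\delta_{l_j}},\qquad S_f=(-1)^m\frac{\partial_{u_1}\cdots\partial_{u_m}\phi_g}{\phi_g},\tag{2.2}$$

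where $\phi_g$ is the density of the first $L$ blocks of $g$. For other products, expand and use linearity, with $T_1=1$. Then $T_f$ is unbiased for $\int f\,d\mu$. Score statistics of this kind are standard in mixture regression (Sedghi et al., 2016). We aggregate their values by median of means.

For a finite set $S$ and $a\in S$, define

$$\ell_a(t)=\prod_{a'\in S\setminus\{a\}}\frac{(a-a')^\top(t-a')}{\|a-a'\|^2}.$$

For a node $v$, let $\ell_v$ be this polynomial with $a=a_v$ and $S$ the coefficients of $v$ and its siblings. If the path to $v$ is $v_1,\dots,v_l=v$, its *filter* is

$$F_v(\theta)=\prod_{j\le l}\ell_{v_j}(\theta_j).$$

The root has filter 1. Interpolation by products of affine forms goes back to Chung and Yao (1977), and Li (2024) uses it for multivariate super-resolution.

The **top-down estimator** uses a mesh $\kappa>0$. Let $\mathcal A_l$ be the set of laws on $B_l$ with at most $b$ atoms that are $\eta$-separated and have weights at least $\omega$. Take a $\kappa$-net of $\mathcal A_l$ with respect to atoms and weights, separately for each number of atoms. Take also a uniform $\kappa$-net $\mathcal Q_l$, containing 1, of the products of at most $2b-1$ affine forms in block $l$.

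Start at the root. At an estimated node of depth $l-1$ with filter $\widehat F$, compute estimates $\widehat m(q)$ of $\int\widehat F(\theta)q(\theta_l)\,d\mu$. Choose the net element $\pi$ minimizing

$$\max_{q\in\mathcal Q_l}\Big|\widehat m(q)-\widehat m(1)\int q\,d\pi\Big|.\tag{2.3}$$

Its atoms and weights give the children and their proportions.

The **NPMLE** (Kiefer and Wolfowitz, 1956) is any measurable pair $(\widehat\mu,\widehat\sigma)$ that comes within 1 of the supremum of

$$\mathcal L_n(\nu,\sigma')=\sum_{i=1}^n\log\int\phi_{\sigma'}\Big(y_i-\sum_l\delta_lz_{il}^\top\theta_l\Big)d\nu(\theta).$$

The supremum is over all laws $\nu$ on $\Theta$ and all $\sigma'$ in a given interval $[\sigma_0,\sigma_1]\subset(0,\infty)$, and $\phi_{\sigma'}$ is the $N(0,\sigma'^2)$ density. This estimator uses neither $b$, $\eta$, a depth, nor the law of $z$. The likelihood ratio statistic is

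$$\Lambda_n=\sup_{\nu,\sigma'}\mathcal L_n-\sup_{\nu\in\mathcal T_\infty(b,\eta),\,\sigma'}\mathcal L_n.$$

**Rationale** All descendants of a node share its coefficient, so one affine form removes an entire subtree. A filter therefore isolates one of $b^L$ subgroups with degree only $(b-1)L$.

The difficulty is to compare a hierarchy with a law that lies only near its tree. Filters take both signs there, and using them loses a square root of the accuracy at every level. Squared polynomials, the classical remedy (Lindsay, 1989; Wu and Yang, 2020), avoid this loss but roughly square the required sample size. We combine the two. At the $i$th level from the bottom, we square only the last $i$ factors of the filter. The extra degree is no more than the degree saved by stopping short of the bottom. The unsquared levels are at least twice as far from the bottom, and they are accurate enough to absorb the square root.

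### 2.2 | Statistical properties

Define

$$s_l=1+\frac{\sigma^2}{L\delta_l^2},\qquad \Psi_L=s_L^{2b-1}\prod_{l<L}s_l^{\,b-1}.$$

Call an estimated tree *$\zeta$-accurate* if it is isomorphic to the true rooted tree through depth $L$, with every coefficient and every child-to-parent proportion correct to within $\zeta$. In particular, it has the right number of subgroups at every level.

**Theorem 1.** *Suppose that Condition 1 holds.*

1. *(Recovery) Suppose also that Condition 2 holds and the law of $z$ is known. Let $0<\zeta\le\eta/8$ and $0<\alpha<1/2$, and take $\kappa=C_1^{-L}\zeta$ for a sufficiently large constant $C_1$. If*
$$n\ge C^L\,\Psi_L\,\zeta^{-2}\{p\log(1/\zeta)+\log(1/\alpha)\},$$
*then for every $\mu\in\mathcal T_L(b,\eta,\omega)$ the top-down estimate is $\zeta$-accurate with probability at least $1-\alpha$.*
2. *(Lower bound) If $n\le\max(C^{-L}\Psi_L,\ b^{L-1}/2)$, every estimator fails to be $\eta/8$-accurate with probability at least $1/4$ for some $\mu\in\mathcal T_L(b,\eta,\omega)$.*

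The factor $C^L$ is a fixed power of $b^L$, the largest possible number of subgroups. The next result is the main inequality of the paper. Only one of its two laws is hierarchical. For $1\le i\le L$, set $l=L+1-i$ and

$$\Phi_i=s_l^{2b}\prod_{j<l}s_j^{\,b-1}\prod_{(l-i)_+<j<l}s_j^{\,b-1}.$$

The last product has at most $L-l$ factors, and $s_j\ge1$ is nondecreasing. Hence $\Phi_i\le s_L\Psi_L$.

**Theorem 2.** *Suppose that Conditions 1 and 2 hold. Let $\mu\in\mathcal T_L(b,\eta)$, let $\nu$ be any law on $\Theta$, and let $0<\sigma'\le A\sigma$ and $0<\zeta\le1/2$. If*

$$H^2(P_{\mu,\sigma},P_{\nu,\sigma'})\le\Big\{C^Lp^2\max_{i\le L}\,(i/\zeta)^{Ci}\,\Phi_i\Big\}^{-1},$$

*then there is a coupling of $\theta\sim\mu$ and $\theta'\sim\nu$ with $\mathrm E\|\theta_l-\theta_l'\|\le\zeta^{L+1-l}$ for all $l\le L$.*

Now let $M=\infty$ and $\delta_l=r^l$, where $0<r<1$. Put $\lambda=\log(1/r)$ and

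$$W(\mu,\nu)=\inf_{\text{couplings}}\mathrm E\sum_lr^l\|\theta_l-\theta'_l\|,\qquad \rho_n=(\log n)^{-1/4}\exp\Big\{-\sqrt{\frac{\lambda\log n}{b-1}}\Big\}.$$

**Theorem 3.** *Suppose that Condition 1 holds, $M=\infty$, $\delta_l=r^l$, $p_l\le p$ for all $l$, and $\sigma\in[\sigma_0,\sigma_1]$. The following hold for all large $n$, with constants that may also depend on $p,r,\sigma_0,\sigma_1$.*

1. *(Minimax rate and adaptation) With the infimum taken over all estimators and $\widehat\mu$ the NPMLE,*
$$c\rho_n\le\inf_{\widetilde\mu}\sup_{\mu\in\mathcal T_\infty(b,\eta)}\mathrm E\,W(\widetilde\mu,\mu)\le\sup_{\mu\in\mathcal T_\infty(b,\eta)}\mathrm E\,W(\widehat\mu,\mu)\le C\rho_n.$$
2. *(Testing) Consider the null hypothesis $\mu\in\mathcal T_\infty(b,\eta)$ against all laws on $\Theta$ at $W$-distance at least $\rho$ from that class. There is a threshold $t_n=\exp(C\sqrt{\log n})$ such that rejecting when $\Lambda_n>t_n$ has type I error at most $2/n$, and type II error at most $2/n$ if $\rho\ge C\rho_n$. If $\rho\le c\rho_n$, the two maximal errors of any test sum to at least $1-o(1)$.*

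Both lower bounds hold even when $\sigma$ and the law of $z$ are known. Thus knowing in advance that the hierarchy holds improves the worst-case risk by at most a constant factor.

### 2.3 | Computation

For fixed $p$ and $\zeta$, the nets in (2.3) have at most $C^L$ elements and do not depend on the data. The top-down estimator visits at most $2b^L$ nodes. With a standard normal design we take $g=z$, and $S_f$ is an explicit Hermite polynomial. Given the nets, the estimator then takes $C^Ln$ arithmetic operations, where $C$ also depends on $p$ and $\zeta$. For each $\sigma'$, the NPMLE solves a concave maximization problem over measures. We make no claim about its running time.

## 3 | EXAMPLES

Let $n^*(L)$ be the smallest sample size at which some estimator is $\eta/8$-accurate with probability $0.9$ throughout $\mathcal T_L(b,\eta,\omega)$. Assume Condition 1, a known law of $z$, fixed $\sigma$, and $p\le A^L$. Condition 2 holds in each row below. Summing $\log s_l=[\log\{\sigma^2/(L\delta_l^2)\}]_++O(1)$ in Theorem 1 gives the following as $L\to\infty$.

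| Effect sizes | $\log n^*(L)$ | Depth resolved by $n$ subjects |
|---|---|---|
| $\delta_l=\delta\ge\sigma/\sqrt L$, $M=L$ | $\asymp L$ | $\asymp\log n$ |
| $\delta_l=l^{-\beta}$, $\beta>1/2$ | $(b-1)(2\beta-1)L\log L+O(L)$ | $\sim\dfrac{\log n}{(b-1)(2\beta-1)\log\log n}$ |
| $\delta_l=r^l$ | $(b-1)(\lambda L^2-L\log L)+O(L)$ | $\sim\sqrt{\dfrac{\log n}{(b-1)\lambda}}$ |

In the first row with $\delta=\sigma/\sqrt L$, the slopes of sibling leaves differ by a vanishing fraction of the noise level. All $b^L$ subgroups are nevertheless recovered from a sample of size polynomial in $b^L$.

### 3.1 | Additional exploration

To separate coefficient sharing from the shape of the tree, we put all splits in one feature. In the setting of Theorem 3, let $r<1/b$. Let $\mathcal C$ contain the laws under which the first coordinate of $\theta_1$ has the form

$$\vartheta=b^{-1}\sum_{l\ge1}r^{l-1}j_l,\qquad j_l\in\{0,\dots,b-1\},$$

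and all other coordinates of $\theta$ vanish. In the metric defining $W$, two points whose digits first differ at position $l$ have distance between $r^l(1-br)/\{b(1-r)\}$ and $r^l$. Their tree thus has the same branching and scales as a full tree in $\mathcal T_\infty(b,\eta)$.

**Theorem 4.** *Under the assumptions of Theorem 3, with $r<1/b$ and $n$ large,*

$$\inf_{\widetilde\mu}\sup_{\mu\in\mathcal C}\mathrm E\,W(\widetilde\mu,\mu)\ge c(\log n)^{-\lambda/\log b}.$$

The proof shows that depth $L$ now requires $\log n\ge cb^L-C$. With sharing, $\log n$ of order $L^2$ suffices.

## 4 | DISCUSSION

The hierarchy of Ren et al. (2021) has statistical value that grows with depth. With geometrically decreasing effects, it raises the resolvable depth from at most order $\log\log n$ to order $\sqrt{\log n}$. This gain belongs to the data-generating law, and the unpenalized likelihood obtains it.

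The results have limitations. The constants are large, so the bounds describe scaling and do not give usable sample sizes for small cohorts. No numerical study is reported. Membership is independent of the features, and Condition 1 excludes discrete features. The factor $p$ in Theorem 1 has no matching lower bound here. We do not know whether the factor $(i/\zeta)^{Ci}$ in Theorem 2 is necessary when effects decrease slowly. Finally, the test detects departures from sharing, bounded branching and sibling separation. It does not reject crossing partitions whose common refinement belongs to $\mathcal T_\infty(b,\eta)$, so it answers one form of the testing question of Ren et al.

## SUPPORTING INFORMATION

Throughout, $(z^0,g)$ is taken independent of $(\theta,\epsilon)$, and $\phi$ is the standard normal density. For $M=\infty$, the sum in (2.1) converges in $L^2$ by Condition 1. We use the standard inequality $\mathrm{TV}(P^n,Q^n)\le\sqrt n\,H(P,Q)$.

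### S.1 | Estimating products

**Lemma 1.** *Assume Conditions 1 and 2. Let $f$ be a product with $k_l$ factors in block $l$. For any law $\nu$ on $\Theta$ and any $\sigma'\le A\sigma$, under $P_{\nu,\sigma'}$,*

$$\mathrm ET_f=\int f\,d\nu,\qquad \mathrm ET_f^2\le C^L\prod_ls_l^{k_l}.$$

*Consequently,*

$$\Big|\int f\,d(\mu-\nu)\Big|\le C^L\,H(P_{\mu,\sigma},P_{\nu,\sigma'})\prod_ls_l^{k_l/2}.\tag{S1}$$

*Proof.* Expanding $f$ gives at most $2^{2bL}$ homogeneous products, with coefficients in $[-1,1]$ and no larger degrees. Since $s_l\ge1$, it suffices to treat a homogeneous $f$ of degree $1\le m\le2bL$.

The response is a function of $(z,\theta,\epsilon)$, so $\mathrm E[y^m\mathrm E\{S_f(g)\mid z\}]=\mathrm E\{y^mS_f(g)\}$. Integration by parts in $g$ turns this into

$$\mathrm E\,\partial_{u_1}\cdots\partial_{u_m}y^m=m!\prod_j\delta_{l_j}\int f\,d\nu.$$

The variable $S_f(g)$ is a product of $L$ independent factors. Each is a polynomial of degree at most $2b$, with bounded coefficients, in at most $2b$ standard normal variables. Hence $\|S_f(g)\|_4\le C^L$, and conditioning on $z$ does not increase this norm.

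Given $\theta$, the response is sub-Gaussian with variance proxy at most $CV$, where $V=\sigma^2+L\delta_L^2$. Thus $\|y\|_{4m}^2\le CmV$. Also $V\le L\delta_l^2s_l$ for $l\le L$. By Cauchy–Schwarz and $m!\ge(m/e)^m$,

$$\mathrm ET_f^2\le\frac{C^L(CmV)^m}{(m!)^2\prod_j\delta_{l_j}^2}\le C^L(L/m)^m\prod_js_{l_j}.$$

Since $(L/m)^m\le e^L$, the second moment bound follows. Finally, $|\int T\,d(P-Q)|\le H(P,Q)(2\mathrm E_PT^2+2\mathrm E_QT^2)^{1/2}$ gives (S1). ∎

### S.2 | Filters

Let $S\subset B_l$ have at most $b$ points and be $\eta$-separated. We use four properties of $\ell_a$, all with constants independent of dimension.

- It equals one at $a$ and zero at the other points of $S$.
- It is a product of at most $b-1$ affine forms, multiplied by a number no larger than $\eta^{1-b}$.
- It is bounded by $C$ on $B_l$ and is $C$-Lipschitz in $t$ and in the points of $S$. Indeed, $u\mapsto u/\|u\|^2$ is $\eta^{-2}$-Lipschitz on $\{\|u\|\ge\eta\}$.
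- If $a$ is a point of $S$ nearest to $t$, each factor is at least $1/2$, so $\ell_a(t)\ge2^{1-b}$.

Fix $\mu\in\mathcal T_L(b,\eta)$. Assign a path to every $\theta\in\Theta$ as follows. Let $v_0(\theta)$ be the root. Let $v_l(\theta)$ be the child of $v_{l-1}(\theta)$ whose coefficient is nearest to $\theta_l$, with ties broken in a fixed order. Put

$$d_l(\theta)=\|\theta_l-a_{v_l(\theta)}\|,\qquad \Delta_k(\theta)=\sum_{\operatorname{depth}(v)=k}\big|F_v(\theta)-1\{v=v_k(\theta)\}\big|.$$

**Lemma 2.** *For all $k\le L$ and $\theta\in\Theta$,*

$$\Delta_k(\theta)\le\sum_{j\le k}C^{k-j+1}d_j(\theta).\tag{S2}$$

*In particular, $F_v$ is $\mu$-almost surely the indicator of $v$.*

*Proof.* If $v$ has depth $k$ and parent $w$, then

$$\begin{aligned}F_v-1\{v=v_k(\theta)\}={}&[F_w-1\{w=v_{k-1}(\theta)\}]\,\ell_v(\theta_k)\\&+1\{w=v_{k-1}(\theta)\}\,[\ell_v(\theta_k)-\ell_v(a_{v_k(\theta)})].\end{aligned}$$

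Summing gives $\Delta_k\le C\Delta_{k-1}+Cd_k$, with $\Delta_0=0$. Under $\mu$, every $d_j$ vanishes. ∎

**Lemma 3.** *Let $\pi,\pi'\in\mathcal A_l$. Suppose that $|\int q\,d(\pi-\pi')|\le x\le c$ for every product $q$ of at most $2b-1$ affine forms in block $l$. Then their atoms can be paired bijectively, with locations and weights agreeing to within $Cx$.*

*Proof.* Let $a$ be an atom of $\pi$ that is not an atom of $\pi'$. Take

$$q(t)=\prod_{a'}\frac{(a-a')^\top(t-a')}{\|a-a'\|},$$

where $a'$ runs through the other atoms of $\pi$ and all atoms of $\pi'$. Then $\pi(a)\prod_{a'}\|a-a'\|\le x$. Apart from the distance to the nearest atom of $\pi'$, every factor is at least $\eta/2$. That remaining distance is therefore at most $Cx$.

The same holds with $\pi$ and $\pi'$ exchanged. When $Cx<\eta/2$, separation makes the pairing bijective. Integrating $\ell_a$ against both laws and using its Lipschitz property gives the bound on the weights. ∎

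### S.3 | Proof of Theorem 1(1)

The nets can be chosen with at most $(C/\kappa)^{Cp}$ elements. Hence the number $N$ of functions $\widehat Fq$ that the algorithm could ever use satisfies

$$\log N\le CpL\log(1/\kappa)\le C^Lp\log(1/\zeta).$$

Each is a product multiplied by at most $C^L$. By Lemma 1, its statistic has variance at most $C^L\Psi_L$.

For independent copies of a variable with variance $V$, the median of $\lceil8\log(1/\alpha')\rceil\le n$ batch means has error at most $C\{V\log(1/\alpha')/n\}^{1/2}$ with probability at least $1-\alpha'$ (Lugosi and Mendelson, 2019). Take $\alpha'=\alpha/N$. Under the assumed sample size, all $N$ errors are at most $\kappa$ with probability at least $1-\alpha$. We work on this event.

Suppose the trees agree through depth $l-1$, with coefficient and proportion errors at most $e_j$ at depth $j$. Fix a true node $w$ of depth $l-1$, with path $w_0,\dots,w_{l-1}$. Let $\pi_w$ be the conditional law of $\theta_l$ in $w$, and let $\widehat F$ be the filter of the corresponding estimated node. Telescoping gives

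$$\widehat F-F_w=\sum_{j<l}F_{w_{j-1}}\,(\widehat\ell_{w_j}-\ell_{w_j})\prod_{j<j'<l}\widehat\ell_{w_{j'}}.$$

By Lemma 2 and $\mu(w_{j-1})\le\omega^{-(l-j)}\mu(w)$,

$$\int|\widehat F-F_w|\,d\mu\le\mu(w)\sum_{j<l}C^{l-j}e_j.$$

Since $\mu(w)\ge\omega^L$ and $|q|\le2^{2b}$, every $q\in\mathcal Q_l$ satisfies

$$\Big|\widehat m(q)-\mu(w)\int q\,d\pi_w\Big|\le\mu(w)\,x_l,\qquad x_l=\omega^{-L}\kappa+\sum_{j<l}C^{l-j}e_j.$$

Thus criterion (2.3), divided by $\mu(w)$, differs from $\max_q|\int q\,d(\pi_w-\pi)|$ by at most $Cx_l$, uniformly in $\pi$. Compare the minimizer $\widehat\pi$ with the net element nearest to $\pi_w$. This gives $|\int q\,d(\pi_w-\widehat\pi)|\le Cx_l$ on $\mathcal Q_l$. Because $\kappa\le x_l$, the bound extends to all products in Lemma 3.

Provided $x_l\le c$, that lemma extends the isomorphism to depth $l$, and we may take

$$e_l=C_2^L\kappa+\sum_{j<l}C_2^{\,l-j}e_j\ \ge x_l.$$

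Here $C_2\ge1$ does not depend on $C_1$. This recursion gives $e_l\le C_2^L(3C_2)^l\kappa$. For large $C_1$, all these numbers are at most $\min(\zeta,c)$. The proviso therefore holds at every step, and the estimate is $\zeta$-accurate. ∎

### S.4 | Proof of Theorem 1(2)

Put $k_l=b-1$ for $l<L$ and $k_L=2b-1$. Give block $l$ its own $k_l$ independent uniform signs. Let the first coordinate of $\theta_l$ be their sum divided by $2b$. Set all other coordinates, and all blocks beyond $L$, to zero. Call this law $\mu_0$. It is supported on a grid with spacing $1/b$.

The product $\chi$ of all the signs is a function of $\theta$. Define

$$d\mu_\pm=(1\pm\chi)\,d\mu_0.$$

Under $\mu_\pm$, the first $L-1$ blocks remain independent, each with $b$ values. Given those blocks, $\theta_L$ takes the $b$ values of one parity, each with probability at least $2^{2-2b}$. Hence $\mu_\pm\in\mathcal T_L(b,\eta,\omega)$, and $\mu_\pm\in\mathcal T_\infty(b,\eta)$ when $M=\infty$. Their supports are disjoint.

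**Lemma 4.** *Under Condition 1, $H^2(P_{\mu_\pm,\sigma},P_{\mu_0,\sigma})\le C^L/\Psi_L$.*

*Proof.* Let $c_0=1/(16A)$ and $J=\{l\le L:L\delta_l^2\le c_0\sigma^2\}$. If $J$ is empty, then $\Psi_L\le C^L$ and the claim is trivial. Otherwise, reveal the blocks of $\theta$ outside $J$. They have the same law under all three measures, and revealing them cannot decrease $H$.

Condition on these blocks and on $z$. Subtract their contribution from $y$ and divide by $\sigma$. The remaining signal is

$$X=\sum_{j=1}^kx_j\chi_j,\qquad k=\sum_{l\in J}k_l,$$

where the $\chi_j$ are the unrevealed signs, and $x_j=\delta_lz_{l1}/(2b\sigma)$ for a sign in block $l$. Here $z_{l1}$ is the first coordinate of $z_l$. Up to the sign of $\psi_1$, the conditional densities are $\psi_0$ and $\psi_0\pm\psi_1$, where

$$\psi_0(t)=\mathrm E\,\phi(t-X),\qquad\psi_1(t)=\mathrm E\Big\{\phi(t-X)\prod_j\chi_j\Big\}.$$

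Let $R=\sum_j|x_j|$. Jensen's inequality gives $\psi_0\ge\phi\,e^{-R^2/2}$. Writing each finite difference as an integral gives

$$\psi_1(t)=(-1)^k\Big(\prod_jx_j\Big)\,\mathrm E\,\phi^{(k)}\Big(t-\sum_jx_jU_j\Big),$$

with $U_j$ independent and uniform on $[-1,1]$. Differentiate $\int\phi(t-x)\phi(t-x')/\phi(t)\,dt=e^{xx'}$ exactly $k$ times in each of $x$ and $x'$. This yields

$$\int\frac{\phi^{(k)}(t-x)^2}{\phi(t)}\,dt=\sum_{j\ge0}\frac{(k+j)!}{(j!)^2}x^{2j}\le2^kk!\,e^{2x^2}.$$

The conditional squared Hellinger distance is therefore at most

$$\int\psi_1^2/\psi_0\le2^kk!\,e^{3R^2}\prod_jx_j^2.$$

Put $Z=\sum_{l\in J}z_{l1}^2$. Cauchy–Schwarz gives $R^2\le c_0Z$. Also $k!\le(2bL)^k$ and $\prod_{l\in J}z_{l1}^{2k_l}\le C^Le^{c_0Z}$. For an independent standard normal vector $N$ indexed by $J$, Condition 1 gives

$$\mathrm Ee^{4c_0Z}=\mathrm E\exp\Big(\sqrt{8c_0}\sum_{l\in J}N_lz_{l1}\Big)\le\mathrm Ee^{\|N\|^2/4}\le2^{L/2}.$$

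Averaging over $z$ yields $H^2\le C^L\prod_{l\in J}(L\delta_l^2/\sigma^2)^{k_l}$. The lemma follows because $s_l\le2\sigma^2/(L\delta_l^2)$ on $J$ and $s_l\le C$ outside $J$. ∎

No tree is $\eta/8$-accurate for two laws with different supports in this grid. If $n\le C^{-L}\Psi_L$ with $C$ large, Lemma 4 shows that the sample laws under $\mu_+$ and $\mu_-$ have total variation distance at most $1/2$. One of the two failure probabilities is then at least $1/4$.

For the other bound, make the first $L-1$ blocks independent and uniform on their grids. Make block $L$ uniform on the points of one parity. Obtain a second law by switching that parity below a single node of depth $L-1$. The two sample laws have total variation distance at most $nb^{1-L}\le1/2$, and the same argument applies. ∎

### S.5 | Proof of Theorem 2

Write $H=H(P_{\mu,\sigma},P_{\nu,\sigma'})$ and $D_l=\int d_l^2\,d\nu$, using the paths defined by the tree of $\mu$.

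*Step 1: a recursion for the distance to the tree.* Fix $l$, and put $i=L+1-l$ and $k=(l-i)_+$. For a node $w$ of depth $k$, define

$$G_w(\theta)=\sum_v\|\theta_l-a_v\|^2\prod_{k<j\le l}\ell_{v_j}(\theta_j)^2,\qquad Q=\sum_{\operatorname{depth}(w)=k}F_wG_w.$$

The first sum runs over the descendants $v$ of $w$ at depth $l$, and $v_j$ denotes the ancestor of $v$ at depth $j$. By Lemma 2, on the support of $\mu$ only the term for the true path can survive, and its distance factor is zero. Hence $\int Q\,d\mu=0$.

Expanding the squared distance in coordinates writes $Q$ as a combination of products with total absolute coefficient at most $C^Lp$. Their degrees are at most $b-1$ in blocks $j\le k$, at most $2b-2$ in blocks $k<j<l$, and at most $2b$ in block $l$. By (S1),

$$\int Q\,d\nu\le C^LpH\,\Phi_i^{1/2}.$$

Everywhere on $\Theta$ we have $0\le G_w\le C^{l-k}$. Keeping only the term $v=v_l(\theta)$ gives $G_{v_k(\theta)}(\theta)\ge C^{-(l-k)}d_l(\theta)^2$. Therefore

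$$Q\ge C^{-(l-k)}d_l^2-C^{l-k}\Delta_k.$$

Integrate, and apply (S2) and $\int d_j\,d\nu\le D_j^{1/2}$. Since $l-k\ge1$,

$$D_l\le C^LpH\,\Phi_i^{1/2}+\sum_{j\le k}C_0^{\,l-j}D_j^{1/2}.\tag{S3}$$

Choose $C_0\ge1$ large enough to serve as the constant in (S2) as well.

*Step 2: solving the recursion.* Define $\xi$, $\Gamma$ and $\tau_i$ by

$$\xi^{1/2}=\frac{\zeta}{4C_0},\qquad2^{\Gamma/2}=2C_0,\qquad\tau_i=(\xi\,i^{-\Gamma})^i.$$

With a sufficiently large constant in the hypothesis of the theorem, the first term of (S3) is at most $\tau_i/2$ for every $i$. We show by induction on $l$ that $D_l\le\tau_{L+1-l}$.

If $1\le j\le k$, then $i'=L+1-j\ge2i$ and $l-j\le i'$. Since $\xi i^{-\Gamma}\le1$,

$$\tau_{i'}^{1/2}\le(\xi i^{-\Gamma})^{i'/2}\,2^{-\Gamma i'/2}\le\tau_i\,(2C_0)^{-i'}.$$

The sum in (S3) is thus at most $\tau_i\sum_{i'\ge2}2^{-i'}=\tau_i/2$, and it is empty when $k=0$. This proves $D_l\le\tau_i\le\xi^i$.

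*Step 3: subgroup masses.* Let $\nu_l$ be the law of $v_l(\theta')$ for $\theta'\sim\nu$. Apply (S1) to each filter of depth $l$, and then (S2):

$$\begin{aligned}\sum_v|\nu_l(v)-\mu(v)|&\le C^LH\Phi_i^{1/2}+\int\Delta_l\,d\nu\\&\le\xi^i+\sum_{j\le l}C_0^{\,l-j+1}\xi^{(i+l-j)/2}\le3C_0\,\xi^{i/2}.\end{aligned}$$

We used the hypothesis on $H$ again, and $C_0\xi^{1/2}\le1/2$.

*Step 4: one coupling for all levels.* Couple the two laws on the leaves as follows. Match as much mass as possible at each leaf. Then match as much of the remaining mass as possible within each node of depth $L-1$, and continue upward. After depth $l$ is processed, the mass matched within a node $v$ is $\min\{\mu(v),\nu_l(v)\}$. Thus, for every $l$, the two ancestors at depth $l$ differ with probability $\frac12\sum_v|\nu_l(v)-\mu(v)|$.

Draw $\theta$ and $\theta'$ from their conditional laws given the coupled leaves. Since $B_l$ has diameter 2,

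$$\mathrm E\|\theta_l-\theta'_l\|\le D_l^{1/2}+\sum_v|\nu_l(v)-\mu(v)|\le4C_0\,\xi^{i/2}\le\zeta^i.\qquad∎$$

### S.6 | Proof of Theorem 3

Enlarge $A$ so that $A\ge\sigma_1/\sigma_0$ and Condition 2 holds for all $L$ and all $\sigma\in[\sigma_0,\sigma_1]$.

*Step 1: the critical depth.* Uniformly for $l\le L$, we have $\log s_l=(2\lambda l-\log L)_++O(1)$. Summation gives

$$\log\Psi_L=(b-1)(\lambda L^2-L\log L)+O(L).$$

Put

$$L_0=\Big\{\frac{\log n}{(b-1)\lambda}\Big\}^{1/2},\qquad L_n=L_0+\frac{\log L_0}{2\lambda}.$$

Then $r^{L_n}=L_0^{-1/2}e^{-\lambda L_0}\asymp\rho_n$. For $L=L_n+u$ with $u$ bounded,

$$(b-1)(\lambda L^2-L\log L)=\log n+2(b-1)\lambda uL_0+O(\log^2L_0).$$

Hence, for every constant $C'$ and all large $n$, there are integers $L^\pm=L_n+O(1)$ with

$$\Psi_{L^-}\le ne^{-C'\sqrt{\log n}},\qquad\Psi_{L^+}\ge ne^{C'\sqrt{\log n}},\qquad r^{L^\pm}\asymp\rho_n.\tag{S4}$$

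*Step 2: from Hellinger to Wasserstein distance.* Let $l=L+1-i$. In the ratio $\Phi_i/(s_L\Psi_L)$, pair the denominator index $l+t$ with the numerator index $l+t-(i-1)$, for $0\le t\le i-2$. Numerator indices below 1 contribute no factor. We have

$$2\lambda j-\log L-C\le\log s_j\le2\lambda j+C,\qquad\min(i-1,\,l+t)\ge t+1.$$

It follows that

$$\log\Phi_i\le\log(s_L\Psi_L)-(b-1)\lambda\,i(i-1)+Ci(1+\log L).$$

Take $\zeta=r/2$. The logarithm of $(i/\zeta)^{Ci}$ is also at most $Ci(1+\log L)$. Maximizing the resulting quadratic in $i$ costs only $O(1+\log^2L)$, so

$$\max_i\,(i/\zeta)^{Ci}\Phi_i\le C^L\Psi_L.$$

By Theorem 2, if $\mu\in\mathcal T_\infty(b,\eta)$ and $H^2\le C^{-L}/\Psi_L$, then

$$W(\mu,\nu)\le\sum_{l\le L}r^l(r/2)^{L+1-l}+2\sum_{l>L}r^l\le Cr^L.$$

Apply this at $L^-$. For every $C'$ there is $C''$ such that, for large $n$, every $\mu\in\mathcal T_\infty(b,\eta)$, every $\nu$, and all $\sigma,\sigma'\in[\sigma_0,\sigma_1]$,

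$$nH^2(P_{\mu,\sigma},P_{\nu,\sigma'})\le e^{C'\sqrt{\log n}}\quad\Longrightarrow\quad W(\mu,\nu)\le C''\rho_n.\tag{S5}$$

*Step 3: the likelihood.* The next lemma adapts the moment-matching argument of Ghosal and van der Vaart (2001) and Zhang (2009) to infinitely many features. Jiang and Guntuboyina (2021) treat finite-dimensional regression mixtures.

**Lemma 5.** *There is $t_n=\exp(C\sqrt{\log n})$ such that the following holds for large $n$ and any true $(\mu,\sigma)$, hierarchical or not. With probability at least $1-2/n$, simultaneously for all $(\nu,\sigma')$,*

$$\mathcal L_n(\nu,\sigma')-\mathcal L_n(\mu,\sigma)\le t_n-nH^2(P_{\mu,\sigma},P_{\nu,\sigma'}).$$

*Proof.* Both $y$ and $\sum_lr^{l/2}\|z_l\|_1$ have bounded sub-Gaussian norms. With probability at least $1-1/n$, both are at most $B=C\sqrt{\log n}$ in absolute value for every subject. Fix such a pair $(y,z)$, and let $X_\theta=\sum_lr^lz_l^\top\theta_l$.

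We have $|X_\theta|\le B$ even for complex $\theta$ whose coordinates in block $l$ have modulus at most $r^{-l/2}$. Thus $|\phi_{\sigma'}(y-X_\theta)|\le n^C$ for these $\theta$, and $\phi_{\sigma'}(y-X_\theta)\ge n^{-C}$ on $\Theta$. Expand

$$\phi_{\sigma'}(y-X_\theta)=\sum_{\mathbf m}c_{\mathbf m}\theta^{\mathbf m}$$

over finitely supported multi-indices. The series converges absolutely on $\Theta$. Cauchy's estimate gives $|c_{\mathbf m}|\le n^Cr^{w(\mathbf m)/2}$, where $w(\mathbf m)=\sum_ll\,|\mathbf m_l|$.

For $t>0$, the number of multi-indices with $w(\mathbf m)\le k$ is at most

$$e^{tk}\prod_{l\ge1}(1-e^{-tl})^{-p}\le\exp\{tk+p\pi^2/(6t)\}.$$

Taking $t=k^{-1/2}$ bounds this by $e^{C\sqrt k}$. Hence $\sum|c_{\mathbf m}|\le n^C$ and $\sum_{w(\mathbf m)>k}|c_{\mathbf m}|\le n^Cr^{k/4}$.

Let $k=\lceil C_3\log n\rceil$. Partition the parameter space by rounding $\sigma'$ to precision $n^{-2}$, and each moment $\int\theta^{\mathbf m}d\nu$ with $w(\mathbf m)\le k$ to precision $n^{-C_3}$. The number $N$ of cells satisfies $\log N\le e^{C\sqrt{\log n}}$. We also have $|\partial_{\sigma'}\log\phi_{\sigma'}(y-X_\theta)|\le C\log n$. For large $C_3$, these bounds show that log densities within a cell differ by at most $1/n$ at $(y,z)$. Thus $\mathcal L_n$ varies by at most 1 on each cell.

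In each cell, choose a representative whose squared Hellinger distance $H_j^2$ from the truth is within $1/n$ of the supremum over that cell. The square root of its likelihood ratio has expectation at most $e^{-nH_j^2/2}$. By Markov's inequality and a union bound, with probability at least $1-1/n$ every representative has log likelihood ratio at most $2\log(nN)-nH_j^2$. The lemma follows with $t_n\ge2+2\log(nN)$. ∎

*Step 4: upper bounds.* On the event of Lemma 5, the NPMLE satisfies $nH^2\le t_n+1$. If $\mu\in\mathcal T_\infty(b,\eta)$, then (S5) gives $W(\widehat\mu,\mu)\le C\rho_n$. Since $W$ is bounded and $1/n=o(\rho_n)$, the risk bound follows.

Under the null hypothesis, the same event gives $\Lambda_n\le t_n$. Suppose instead that the true law is at distance at least $C\rho_n$ from the null class, with $C$ large. By (S5), every null parameter has $nH^2\ge3t_n$ from the truth. On the event of Lemma 5, its log likelihood is then at least $2t_n$ below that of the truth. Hence $\Lambda_n\ge2t_n$.

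*Step 5: lower bounds.* Construct $\mu_0$ and $\mu_\pm$ at depth $L=L^+$, with $C'$ large in (S4). By Lemma 4, their sample laws have pairwise total variation distances tending to zero. The supports of $\mu_+$ and $\mu_-$ are disjoint subsets of the grid, so $W(\mu_+,\mu_-)\ge r^L/b\ge c\rho_n$. Le Cam's two-point argument gives the lower bound in part 1.

For part 2, it remains to show that $\mu_0$ is far from every $\mu\in\mathcal T_\infty(b,\eta)$. Fix a grid value of $(\theta_1,\dots,\theta_{L-1})$. By sibling separation and induction on depth, at most one node of $\mu$ of depth $L-1$ is at distance less than $\eta/2$ from it in every block. That node has at most $b$ children. Each child is within $\eta/2$ of at most one of the $2b$ possible values of $\theta_L$.

Thus, with $\mu_0$-probability at least $2^{-2b}$, the point $\theta$ differs from every support point of $\mu$ by at least $\eta/2$ in some block $l\le L$. Consequently,

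$$W(\mu_0,\mu)\ge2^{-2b-1}\eta\,r^L\ge c\rho_n.$$

The null law $\mu_+$ and the alternative $\mu_0$ are asymptotically indistinguishable, which completes the proof. ∎

### S.7 | Proof of Theorem 4

Consider the $K=b^L$ values of $\vartheta\in[0,1]$ whose digits vanish beyond position $L$. By linear algebra, some nonzero signed measure on these points annihilates all polynomials of degree at most $K-2$. Its normalized positive and negative parts define $\nu_\pm\in\mathcal C$. They have equal moments through degree $K-2$ and disjoint supports, so $W(\nu_+,\nu_-)\ge cr^L$.

Given $z$, let $x=rz_{11}/\sigma$, where $z_{11}$ is the first coordinate of $z_1$. Use the Hermite expansion

$$\phi(t-x\vartheta)=\phi(t)\sum_{m\ge0}\frac{\mathrm{He}_m(t)\,(x\vartheta)^m}{m!},\qquad\int|\mathrm{He}_m|\,\phi\le\sqrt{m!}.$$

The $L^1$ distance between the two conditional densities of $y/\sigma$ is at most $\sum_{m\ge K-1}|x|^m/\sqrt{m!}$. This is at most $2^{2-K}$ when $x^2\le(K-1)/(4e)$. By Condition 1, the complementary event has probability at most $2e^{-cK}$.

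The two sample laws therefore have total variation distance at most $Cne^{-cK}$. Choose the smallest $L$ with $b^L\ge C'\log n$, where $C'$ is large. The distance then tends to zero, while

$$r^L=K^{-\lambda/\log b}\asymp(\log n)^{-\lambda/\log b}.$$

Le Cam's two-point argument proves the theorem. ∎
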